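\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\operatorname{poly}}
\allowdisplaybreaks

\begin{document}

\title{A BQP-complete class of semi-definite programs with exponentially many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A semi-definite program (SDP) can be read as the task of minimizing the energy of a quantum system at prescribed values of non-commuting charges. Quantum solvers based on this reading need low-temperature thermal states and one chemical potential per constraint. We remove both costs for a class of SDPs whose variable is a $2^n\times2^n$ matrix $X$ of trace at most one, and whose $4^n$ constraints form a matrix equation $\sum_{j=1}^Ja_jA_jXA_j^\dagger=B$, as in control theory. We assume that the data are normalized, that the Hamiltonian and the $A_j$ are block-encoded, that $B$ is a linear combination of $J$ preparable pure states, and that the Hamiltonian is positive semi-definite up to such a combination. For a feasible SDP, our hybrid quantum--classical algorithm finds an $X$ whose energy is at most $\varepsilon$ above the optimum and which violates the equation by at most $\varepsilon$ in Hilbert--Schmidt norm. The number of queries is independent of $n$ and polynomial, of large degree, in $J$ and $1/\varepsilon$. No thermalization or spectral-gap assumption is made. The main observation is that convexity turns each step of a nonlinear descent into an affine contraction, once polynomially many overlaps have been measured. If an optimal matrix of chemical potentials has polynomially bounded Schatten $p$-norm for a fixed $p<\infty$, then estimating the optimal value to inverse-polynomial accuracy is BQP-complete. If only its operator norm is bounded, the problem is PSPACE-hard.
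\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A quantum computer holds a positive semi-definite matrix of size $d=2^n$ in $n$ qubits. One may therefore hope that it can solve some semi-definite programs (SDPs) in time polynomial in $n$.

Liu, Minervini, Patel, and Wilde approach this question through thermodynamics~\cite{LMPW}. They regard the objective of an SDP as an energy and its $c$ constraints as prescribed values of non-commuting charges. Following Jaynes~\cite{Jaynes}, they tune the chemical potentials of a thermal state until the charges are right. They close by asking for problem classes with a quantum advantage, and they point to an obstacle: the temperature must be of order $1/n$ or less, where no general efficient method of thermal-state preparation is known.

The number of constraints is a second obstacle. The algorithm of~\cite{LMPW} measures every charge in every iteration, and other general quantum SDP solvers have a cost that grows at least as $\sqrt c$~\cite{BS,AGGW,BKLLSW,AG}. Yet in quantum information and control theory, constraints usually come as matrix equations or inequalities, such as the Lyapunov inequality $X\geq FXF^\dagger+bb^\dagger$~\cite{BEFB}. One such relation has a short description but contains $d^2$ scalar constraints.

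For linear equations, an exponential number of constraints is not an obstacle. The algorithm of Harrow, Hassidim, and Lloyd solves a well-conditioned system in time polynomial in $n$, given a sparse matrix and a preparable right-hand side, and this task is BQP-complete~\cite{HHL}. The difficulty in finding a counterpart for SDPs is that positivity makes every iterative method nonlinear. A nonlinear update consumes several copies of the current quantum state, so its direct implementation has a cost exponential in the number of iterations~\cite{LO,RSWPL}.

\subsection{Summary of contributions}

We give such a counterpart. We consider minimizing $\Tr[HX]$ over matrices $X\geq0$ of trace at most one, subject to a matrix equation with $J$ terms. The coefficients of the equation are block-encoded matrices of arbitrary rank. Its right-hand side is a combination of $J$ preparable pure states, and $H$ is positive semi-definite up to such a combination. For normalized and feasible instances, Theorem~\ref{thm:main} reaches the optimal energy up to $\varepsilon$, with Hilbert--Schmidt constraint violation at most $\varepsilon$, using $\poly(J,1/\varepsilon)$ queries. The algorithm rests on three observations:

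\begin{enumerate}
\item The chemical potentials need not be stored. We couple the system to a finite reservoir, whose chemical potentials are proportional to the current constraint violation.

\item Write $X=ZZ^\dagger$, where $Z$ has polynomially many columns. A step of imaginary-time evolution is nonlinear in $Z$, but the nonlinearity enters only through polynomially many overlaps, which can be measured. With their values fixed, the step is affine in $Z$. Because the reservoir energy is convex, its linear part is a strict contraction.

\item Imaginary-time evolution can stall at a suboptimal point. In that case a descent direction can be obtained linearly from $Z$. Appending it as a new column of small weight preserves the contraction property.
\end{enumerate}

\noindent It follows that the whole trajectory solves one well-conditioned linear system, whose coefficients are learned along the way.

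To recover the optimal value, one needs a bound $r$ on the optimal chemical potentials, as in~\cite{LMPW}. These now form a matrix, and Theorem~\ref{thm:complexity} shows that the choice of norm decides the complexity. With a polynomial bound in the Euclidean norm used in~\cite{LMPW}, or in any fixed Schatten $p$-norm with $p<\infty$, the problem is BQP-complete. With a bound only in the operator norm, it is PSPACE-hard. The new part of the completeness statement is membership in BQP. Hardness uses a standard clock construction.

Section~\ref{sec:problem} states the problem and the assumptions, and Section~\ref{sec:algorithm} presents the algorithm and its guarantees. Section~\ref{sec:complexity} classifies the complexity, and Section~\ref{sec:lmi} treats an example from control theory. We compare with earlier work in Section~\ref{sec:comparison} and conclude in Section~\ref{sec:conclusion}.

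\section{Minimizing energy under a matrix constraint}
\label{sec:problem}

\subsection{Energy minimization problem}

Let $d=2^n$. We write $\|\cdot\|_p$ for the Schatten $p$-norm, and $\|\cdot\|$ for the operator norm or the Euclidean norm of a vector. Spaces of matrices carry the Hilbert--Schmidt inner product. Given $d\times d$ matrices $A_j$, vectors $b_j\in\mathbb C^d$, and real numbers $a_j,\beta_j$, define
\begin{equation}
\cA(X)\coloneqq\sum_{j=1}^Ja_jA_jXA_j^\dagger,\qquad B\coloneqq\sum_{j=1}^J\beta_jb_jb_j^\dagger .
\end{equation}
For a Hermitian matrix $H$, the problem is
\begin{equation}
E\coloneqq\min\left\{\Tr[HX]:X\geq0,\ \Tr[X]\leq1,\ \cA(X)=B\right\}.
\label{eq:sdp}
\end{equation}

Cross terms are covered by polarization: $AXA'^\dagger+A'XA^\dagger=2A_+XA_+^\dagger-2A_-XA_-^\dagger$ with $A_\pm=(A\pm A')/2$. Several variables or equations can be placed in diagonal blocks, and matrix inequalities become equations after adding slack variables. Larger coefficients or a larger trace bound are absorbed by rescaling the data and the accuracy.

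To relate~\eqref{eq:sdp} to thermodynamics, take an orthonormal basis $(O_i)_{i=1}^{d^2}$ of Hermitian matrices. The constraint then says that the $c=d^2$ charges $Q_i=\cA^\dagger(O_i)$ have the values $q_i=\Tr[O_iB]$. An extra level with zero energy and charge carries the weight $1-\Tr[X]$. The chemical potentials form a Hermitian matrix $\mu=\sum_i\mu_iO_i$, with Euclidean norm $\|\mu\|_2$ and $\sum_i\mu_iQ_i=\cA^\dagger(\mu)$. At zero temperature, the dual function of~\cite{LMPW} becomes
\begin{equation}
f(\mu)\coloneqq\Tr[\mu B]+\min\left\{0,\lambda_{\min}\!\left(H-\cA^\dagger(\mu)\right)\right\}\leq E .
\end{equation}

\subsection{Setup and assumptions}

A block-encoding of a matrix is a unitary that has this matrix as its top-left block. Vectors and rectangular matrices are padded with zeros. We make four assumptions.

\begin{enumerate}
\item[(A1)] \emph{Normalization.} We have $\|H\|,\|A_j\|,\|b_j\|\leq1$, $\sum_j|a_j|\leq1$, and $\sum_j|\beta_j|\leq1$.

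\item[(A2)] \emph{Access.} The numbers $a_j,\beta_j$ are known. We can apply block-encodings of $H$, $A_j$, and $b_j$, together with their inverses and controlled versions. Each use is one query.

\item[(A3)] \emph{Guided negative part.} There are known weights $w_j\geq0$ with $\sum_jw_j\leq1$ such that $H+W\geq0$, where $W\coloneqq\sum_jw_jb_jb_j^\dagger$.

\item[(A4)] \emph{Feasibility.} The feasible set in~\eqref{eq:sdp} is not empty.
\end{enumerate}

Up to normalization, efficient block-encodings exist for sparse matrices with computable entries, for the Pauli sums considered in~\cite{LMPW}, and for states with a preparation circuit~\cite{GSLW}. Assumption (A3) holds with $W=0$ whenever $H\geq0$, as in trace minimization. It cannot be arranged by shifting $H$, because the trace of $X$ is not fixed.

By (A1), $\|B\|_1\leq1$, and neither $\cA$ nor $\cA^\dagger$ increases any Schatten norm.

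\subsection{Approximation by a finite reservoir}

Fix $\varepsilon\in(0,1]$, and set
\begin{equation}
\tau\coloneqq(\varepsilon/10)^2,\qquad\theta\coloneqq(\varepsilon/10)^3 .
\end{equation}
With $\nu\equiv\nu(X)\coloneqq\max\{0,\Tr[X]-1\}$, we replace~\eqref{eq:sdp} by the minimization over $X\geq0$ of the convex function
\begin{equation}
\Phi(X)\coloneqq\tau\Tr[HX]+\theta\Tr[X]+\tfrac12\|\cA(X)-B\|_2^2+\tfrac12\nu^2 .
\end{equation}
Its gradient is
\begin{equation}
G\equiv G(X)=\tau\left(H-\cA^\dagger(\mu)\right)+(\theta+\nu)I,\qquad\mu=\frac{B-\cA(X)}{\tau}.
\label{eq:G}
\end{equation}
Thus $\Phi/\tau$ is the energy of the system together with a reservoir of capacity $\tau$, whose chemical potentials rise when the system lacks charge. The small cost $\theta\Tr[X]$ will supply damping. Throughout, $X^*$ denotes an optimal solution of~\eqref{eq:sdp}.

\begin{lemma}
\label{lem:reservoir}
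Assume (A1) and (A4), and let $X\geq0$. If $\Phi(X)\leq1/2$, then $\Tr[X]\leq3$. If $\Phi(X)\leq\Phi(X^*)+5\theta$, then $\Phi(X)\leq1/2$, and $\hat X\coloneqq X/(1+2\varepsilon/5)$ satisfies
\begin{equation}
\Tr[\hat X]\leq1,\qquad\Tr[H\hat X]\leq E+\varepsilon,\qquad\|\cA(\hat X)-B\|_2\leq\varepsilon .
\label{eq:guarantee}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reservoir}.
\end{proof}

\section{Hybrid quantum--classical algorithm}
\label{sec:algorithm}

\subsection{Overview}

Assumptions (A1)--(A4) are in force in this section. The algorithm maintains $X=ZZ^\dagger$, where $Z$ is a $d\times t$ matrix after $t$ rounds. The matrix $Z$ is specified by a classical record of measurement results, from which a quantum computer can reconstruct it.

We first separate the gradient into three parts:
\begin{equation}
G=P+\cA^\dagger\cA(X)-S,\qquad P\coloneqq\tau(H+W)+(\theta+\nu)I,\qquad S\coloneqq\tau W+\cA^\dagger(B).
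\label{eq:split}
\end{equation}
By (A3), $P\geq\theta I$. Also $\|P\|\leq3$ when $\Tr[X]\leq3$. Expanding the other two parts gives
\begin{equation}
\cA^\dagger\cA(X)=\sum_\ell\gamma_\ell C_\ell XC_\ell^\dagger,\qquad S=\sum_k\sigma_ks_ks_k^\dagger,\qquad\sum_\ell|\gamma_\ell|\leq1,\qquad\sum_k|\sigma_k|\leq2 .
\label{eq:expand}
\end{equation}
Here $C_\ell$ runs over the products $A_i^\dagger A_j$, and $s_k$ runs over the vectors $b_j$ and $A_i^\dagger b_j$. All of them have norm at most one. The $O(J^2)$ coefficients $\gamma_\ell,\sigma_k$ are real and known.

\subsection{Relaxation}

A step of imaginary-time evolution is $Z\mapsto Z-\eta GZ$, with step size $\eta>0$. Applying $G$ as an operator would be costly for two reasons. It depends on $Z$, so the circuit would call the previous circuit several times. It can also have negative eigenvalues, so $I-\eta G$ need not be a contraction.

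We avoid both problems by grouping the factors differently. For a matrix $V$ of the same shape as $Z$, define
\begin{equation}
\cK_Z(V)\coloneqq PV+\sum_\ell\gamma_\ell\,C_\ell V\left(Z^\dagger C_\ell^\dagger Z\right).
\label{eq:K}
\end{equation}
Then
\begin{equation}
GZ=\cK_Z(Z)-\sum_k\sigma_ks_k\left(s_k^\dagger Z\right).
\label{eq:GZ}
\end{equation}
The linear map $\cK_Z$ and the last sum depend on $Z$ only through the number $\nu$, the $t\times t$ matrices $Z^\dagger C_\ell^\dagger Z$, and the rows $s_k^\dagger Z$.

\begin{lemma}
\label{lem:positive}
If $\Tr[ZZ^\dagger]\leq3$, then $\cK_Z$ is self-adjoint and its spectrum lies in $[\theta,6]$.
\end{lemma}

\begin{proof}
The sum in~\eqref{eq:K} equals $\cA^\dagger\cA(VZ^\dagger)\,Z$. Hence, for every complex matrix $V$,
\begin{equation}
\Tr\!\left[V^\dagger\cK_Z(V)\right]=\Tr[V^\dagger PV]+\left\|\cA(VZ^\dagger)\right\|_2^2 .
\end{equation}
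This number is real. It is at least $\theta\|V\|_2^2$ and at most $(\|P\|+\|Z\|^2)\|V\|_2^2\leq6\|V\|_2^2$.
\end{proof}

\subsection{Nucleation}

Relaxation stops when $GZ=0$, whereas minimizing $\Phi$ also requires $G\geq0$. If $G$ has a negative eigenvalue, we must populate a new state, a step that we call nucleation.

Let $U$ be the matrix obtained by placing the blocks $|\gamma_\ell|^{1/2}C_\ell Z$ and the columns $|\sigma_k|^{1/2}s_k$ side by side. If $\Tr[X]\leq3$, then
\begin{equation}
G=P+UDU^\dagger,\qquad\|U\|^2\leq\|U\|_2^2\leq5,
\label{eq:U}
\end{equation}
where $D$ is a known diagonal matrix of signs. Let $\tilde P$ be $P$ with $\nu$ replaced by an estimate $\tilde\nu\geq0$, and define
\begin{equation}
Y\coloneqq(\tilde P+\theta I)^{-1}U,\qquad
m_G\coloneqq\min\left\{x^\dagger Y^\dagger GYx:\|x\|^2+\|Yx\|^2\leq6\right\}\leq0 .
\label{eq:Y}
\end{equation}
The matrix $Y$ has only $O(J^2(t+1))$ columns. The next lemma, a form of the Birman--Schwinger principle~\cite{RS}, says that they suffice to find a descent direction with bounded coefficients.

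\begin{lemma}
\label{lem:nucleation}
Suppose that $\Tr[X]\leq3$ and $|\tilde\nu-\nu|\leq\xi<\theta$. If $\lambda_{\min}(G)\leq-2\theta$, then $m_G\leq-\theta+\xi$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:nucleation}.
\end{proof}

\subsection{Approach}

Each round performs one relaxation step and one nucleation step. We choose the step size $\eta$, the weight $h$ of a new column, the measurement accuracy $\xi$, and the number of rounds $M$ as
\begin{equation}
\eta\coloneqq\frac1{100},\qquad h\coloneqq\frac{\theta^3}{400},\qquad\xi\coloneqq\frac{h\theta}{20},\qquad M\coloneqq\left\lceil\frac2{h\theta}\right\rceil .
\end{equation}
We write $[\,V\mid y\,]$ for the matrix $V$ with the column $y$ appended.

\begin{algorithm}[H]
\caption{$\mathtt{relax\_and\_nucleate}(H,\cA,B,W,\varepsilon)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $Z_0$ be the empty $d\times0$ matrix
\FOR{$t=1$ to $M$}
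\STATE Set $Z\leftarrow Z_{t-1}$, and let $\nu,G,U$ refer to $X=ZZ^\dagger$
\STATE Obtain estimates $\tilde\nu\in[0,2]$ of $\nu$, $\Gamma_\ell$ of $Z^\dagger C_\ell^\dagger Z$, and $u_k$ of $s_k^\dagger Z$, each within $\xi$ in operator norm
\STATE Define $\tilde\cK(V)\coloneqq\tilde PV+\sum_\ell\gamma_\ell C_\ell V\Gamma_\ell$, and define $Y$ by~\eqref{eq:Y}
\STATE Find $x$ with $\|x\|^2+\|Yx\|^2\leq7$ and $x^\dagger Y^\dagger GYx\leq m_G+\xi$
\STATE Record $\tilde\nu,(\Gamma_\ell)_\ell,(u_k)_k,x$. They define $Z_t\coloneqq\left[\,Z-\eta\tilde\cK(Z)+\eta\sum_k\sigma_ks_ku_k\ \middle|\ \sqrt h\,Yx\,\right]$
\ENDFOR
\RETURN the record, which specifies $\hat X\coloneqq Z_MZ_M^\dagger/(1+2\varepsilon/5)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:descent}
As long as steps 4 and 6 meet their specifications, every iterate satisfies $\Tr[Z_tZ_t^\dagger]\leq3$. If they do so in all rounds, then $\Phi(Z_MZ_M^\dagger)\leq\Phi(X^*)+5\theta$.
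\end{lemma}

\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

It remains to reconstruct $Z_t$ from the record. Split $x$ into vectors $x_\ell$ and numbers $x'_k$ according to the blocks of $U$. Once the record is fixed, step 7 reads $Z_t=\cT_t(Z_{t-1})+F_t$, where
\begin{align}
\cT_t(V)&\coloneqq\Big[\,V-\eta\tilde\cK(V)\ \Big|\ \sqrt h\,(\tilde P+\theta I)^{-1}\sum_\ell|\gamma_\ell|^{1/2}C_\ell Vx_\ell\,\Big],\label{eq:T}\\
F_t&\coloneqq\Big[\,\eta\sum_k\sigma_ks_ku_k\ \Big|\ \sqrt h\,(\tilde P+\theta I)^{-1}\sum_k|\sigma_k|^{1/2}x'_ks_k\,\Big].\label{eq:F}
\end{align}
These expressions involve only the input and the recorded numbers.

\begin{lemma}
\label{lem:contraction}
If steps 4 and 6 meet their specifications up to round $t$, then $\|\cT_t(V)\|_2\leq\|V\|_2$ for every $d\times(t-1)$ matrix $V$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:contraction}.
\end{proof}

Regard each $Z_i$ as a vector, and stack the recursion:
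\begin{equation}
\begin{pmatrix}
I&&&\\-\cT_2&I&&\\&\ddots&\ddots&\\&&-\cT_t&I
\end{pmatrix}
\begin{pmatrix}Z_1\\Z_2\\\vdots\\Z_t\end{pmatrix}
=\begin{pmatrix}F_1\\F_2\\\vdots\\F_t\end{pmatrix}.
\label{eq:history}
\end{equation}
The matrix on the left is $I-\mathbf T$, where $\mathbf T^t=0$ and, by Lemma~\ref{lem:contraction}, $\|\mathbf T\|\leq1$. Therefore
\begin{equation}
\left\|(I-\mathbf T)^{-1}\right\|\leq\sum_{i=0}^{t-1}\|\mathbf T\|^i\leq t .
\label{eq:condition}
\end{equation}
A quantum linear-system algorithm thus gives access to $Z_t$ directly from the record, without calling the circuit for any earlier iterate.

\subsection{Convergence of the algorithm}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A4), and let $\varepsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} can be implemented with
\begin{equation}
\poly(J,1/\varepsilon)\,\ln(2/\delta)
\end{equation}
queries, where the polynomial does not depend on $d$. The number of other gates and the classical running time are polynomial in this quantity and in the number of qubits on which the block-encodings act.

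With probability at least $1-\delta$, the output specifies a matrix $\hat X\geq0$ such that
\[
\Tr[\hat X]\leq1,\qquad\Tr[H\hat X]\leq E+\varepsilon,\qquad\|\cA(\hat X)-B\|_2\leq\varepsilon .
\]
Given this output and any block-encoded matrix $O$, one can estimate $\Tr[O\hat X]$ within $\zeta$, with failure probability at most $\delta$, using $\poly(J,1/\varepsilon,1/\zeta)\ln(2/\delta)$ queries.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:implementation}.
\end{proof}

A slightly infeasible matrix can have energy far below $E$. A bound on the chemical potentials excludes this.

\begin{corollary}
\label{cor:value}
Assume (A1)--(A4). Let $\varepsilon,\delta\in(0,1)$, $p\in[2,\infty)$, and $r\geq1$ be given. Suppose that some Hermitian $\mu$ satisfies $\|\mu\|_p\leq r$ and $f(\mu)\geq E-\varepsilon/4$. Then $E$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, using $\poly(J,(8r/\varepsilon)^p)\ln(2/\delta)$ queries. The other costs are as in Theorem~\ref{thm:main}.
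\end{corollary}

\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\section{Computational complexity of energy minimization}
\label{sec:complexity}

\subsection{Quantum advantage}

For $p\in[1,\infty]$, define the promise problem $\textsc{Energy}_p$ as follows. The input is an instance of~\eqref{eq:sdp}, with the block-encodings given as circuits, together with a threshold $E_0$ and integers $r$ and $1/\varepsilon$ written in unary. It is promised that (A1)--(A4) hold, and that some Hermitian $\mu$ has $f(\mu)=E$ and $\|\mu\|_p\leq r$. The task is to decide whether $E\leq E_0$ or $E\geq E_0+\varepsilon$. As usual, BQP here denotes the class of promise problems.

\begin{theorem}
\label{thm:complexity}
The following statements hold.
\begin{enumerate}
\item[(i)] For every fixed $p\in[1,\infty)$, $\textsc{Energy}_p$ is BQP-complete.
\item[(ii)] There are oracle instances satisfying the promise for $p=1$, with $J=2$ and $r,1/\varepsilon=O(\log d)$, on which every bounded-error classical algorithm that queries rows or columns of the input matrices needs $d^{1/2-o(1)}$ queries. A quantum algorithm needs $\poly(\log d)$ queries.
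\item[(iii)] $\textsc{Energy}_\infty$ is PSPACE-hard.
\end{enumerate}
All hardness statements hold with $H\geq0$, with $O(1)$-sparse matrices $H$ and $A_j$, and with computational basis states $b_j$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\subsection{Role of the assumptions}

Theorem~\ref{thm:complexity}(iii) also shows that Theorem~\ref{thm:main} cannot hold with the constraint violation measured in trace norm, unless $\mathrm{BQP}=\mathrm{PSPACE}$. Indeed, such a guarantee would solve $\textsc{Energy}_\infty$, by~\eqref{eq:duality} below.

Two other restrictions are necessary in the query model. Let $\Pi$ be either zero or the projection onto an unknown basis state. Distinguishing these cases takes $\Omega(\sqrt d)$ queries~\cite{BBBV}.

If (A3) is dropped, take $H=-\Pi$, $\cA=0$, and $B=0$. Then $E=-\Tr[\Pi]$ and $\mu=0$ is optimal. If $B$ is only block-encoded, without access to the vectors $b_j$, take $H=I$, $\cA(X)=X$, and $B=\Pi$. Then $E=\Tr[\Pi]$ and $\mu=\Pi$ is optimal. In both cases, estimating $E$ takes $\Omega(\sqrt d)$ queries although $r=1$.

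\section{Application to linear matrix inequalities}
\label{sec:lmi}

For matrix inequalities, a small violation can often be repaired without a bound on the chemical potentials. We illustrate this with a standard problem of robust control~\cite{BEFB}.

Consider a switched system $z_{t+1}=L_{j_t}z_t+u_tb$ in $\mathbb C^d$ with $z_0=0$. The indices $j_t\in\{1,\ldots,K\}$ are arbitrary, and the scalar disturbance satisfies $\sum_t|u_t|^2\leq1$. Suppose that $X\geq0$ and
\begin{equation}
X\geq L_jXL_j^\dagger+bb^\dagger\qquad\text{for all }j .
\label{eq:lyapunov}
\end{equation}
Write $z_t=\sum_{i<t}u_iv_i$, where $v_i$ is $b$ propagated to time $t$. Induction gives $\sum_{i<t}v_iv_i^\dagger\leq X$. By the Cauchy--Schwarz inequality, $|o^\dagger z_t|^2\leq o^\dagger Xo$ for every vector $o$. Thus $X$ certifies a bound on the output $o^\dagger z_t$ for all times, switching sequences, and disturbances.

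\begin{corollary}
\label{cor:lmi}
Let $L_1,\ldots,L_K$ be block-encoded with $\|L_j\|^2\leq1-\kappa$ for a known $\kappa>0$, and let $b,o$ be block-encoded unit vectors. Suppose that~\eqref{eq:lyapunov} has a solution $X\geq0$ with $\Tr[X]\leq R$, and let $v_R$ be the minimum of $o^\dagger Xo$ over such solutions. For $\varepsilon\in(0,1)$, using $\poly(K,R,1/\kappa,1/\varepsilon)$ queries, one can find with probability at least $2/3$ a description of a matrix $X'\geq0$ that satisfies~\eqref{eq:lyapunov} exactly and has $o^\dagger X'o\leq v_R+\varepsilon$. The trace of $X'$ need not be bounded by $R$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:lmi}.
\end{proof}

\section{Comparison to earlier methods}
\label{sec:comparison}

The thermodynamic solver of~\cite{LMPW} and its Fermi--Dirac and Bose--Einstein variants~\cite{FD,BE} keep a classical vector with one entry per constraint. The solver of van Apeldoorn and Gily\'en uses $\tilde O((\sqrt c+\gamma\sqrt d)s\gamma^4)$ queries for $s$-sparse input, where $\gamma$ is a scale-invariant inverse accuracy~\cite{AG}. Classical solvers for sparse SDPs now also reach sublinear time~\cite{BDGV}. These algorithms accept constraints with no common structure and use other input models, so Theorem~\ref{thm:main} does not subsume them or conflict with their lower bounds. On~\eqref{eq:sdp}, however, any polynomial dependence on $c$ or $d$ is exponential in $n$.

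Brand\~ao \emph{et al.} obtain polylogarithmic dependence on $d$ when the individual constraint matrices have low rank and are given as quantum states~\cite{BKLLSW}. Their cost still contains a factor $\sqrt c$, and a classical algorithm with sampling access also achieves polylogarithmic dependence on $d$ for low-rank input~\cite{CLLW}. Yuan \emph{et al.} treat the exponentially many diagonal constraints of structured, Pauli-sparse Goemans--Williamson relaxations by working with a small set of constraints~\cite{Yuan}. Without constraints, quantum advantage is known for guided ground-state problems~\cite{GL} and for low-temperature thermalization~\cite{RFA}. Block-encoding methods are also known for linear matrix equations~\cite{SLBB}. We know of no earlier algorithm with cost polynomial in $n$ for the class in Section~\ref{sec:problem}.

The closest formulations are variational. QSlack treats SDPs with matrix constraints through a Hilbert--Schmidt penalty~\cite{QSlack}, and the solver of Bharti \emph{et al.} optimizes classically over measured overlaps of ansatz states~\cite{BHVK}. We use both ideas. Neither work guarantees that a global optimum is reached in polynomial time.

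Other ingredients also have precedents. The factorization $X=ZZ^\dagger$ is due to Burer and Monteiro~\cite{BM}. Increasing the rank along a negative eigenvector of the gradient appears in~\cite{JBAS,Laue}. The map $\cK_Z$ is a regularized normal operator of alternating least squares~\cite{JNS}. Encoding a linear recursion in one linear system comes from quantum algorithms for differential equations~\cite{Berry}, and Kerenidis and Prakash implement gradient descent efficiently when the gradient is affine~\cite{KP}. Our contribution is to arrange a globally convergent SDP algorithm, including its rank increases, as a sequence of affine contractions determined by measurable data.

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

Under (A1)--(A4), an SDP with a $2^n\times2^n$ variable and $4^n$ constraints can be solved to Hilbert--Schmidt accuracy $\varepsilon$ with $\poly(J,1/\varepsilon)$ queries. The algorithm prepares no thermal states, because the chemical potentials are supplied by feedback and the resulting trajectory solves a well-conditioned linear system. Estimating the optimal value is BQP-complete when the chemical potentials are polynomially bounded in a fixed finite Schatten norm, and PSPACE-hard when they are bounded only in operator norm.

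\subsection{Discussion}

The polynomial in Theorem~\ref{thm:main} is far from practical. The number of rounds alone is $O(\varepsilon^{-12})$, and we have made no attempt to optimize the total cost.

The output has rank at most $M$. A Hilbert--Schmidt guarantee says little about weight spread over exponentially many dimensions, so the method is suited to problems whose relevant primal and dual solutions are approximately of low rank. The subspaces supporting these solutions need not be known in advance, and the matrices $H$ and $A_j$ may have full rank.

\subsection{Future directions}

It would be useful to find the optimal dependence on $J$ and $\varepsilon$. Another question is whether $B$ may be a combination of mixed states given by purifications with a large reference system. Our proof does not cover this case, because it adds the vectors $s_k$ coherently to the iterate. Finally, one may ask whether the Hilbert--Schmidt guarantee survives when $\cA$ is a unital channel given by a circuit, with exponentially many Kraus operators.

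\appendix

\section{Proof of Lemma~\ref{lem:reservoir}}
\label{app:reservoir}

Let $x=\Tr[X]$. If $x\geq1$ and $\Phi(X)\leq1/2$, then $\Tr[HX]\geq-x$ gives $(x-1)^2\leq1+2\tau x$. Hence $x\leq2+2\tau\leq3$.

Put $e=\varepsilon/10\leq1/10$, so that $\tau=e^2$ and $\theta=e^3$. Feasibility of $X^*$ gives $\Phi(X^*)\leq\tau E+\theta$, and $|E|\leq1$. The second hypothesis therefore implies
\begin{equation}
\Phi(X)\leq\tau E+6\theta\leq1/2 .
\end{equation}
In particular $\Tr[X]\leq3$. Dropping non-negative terms from $\Phi(X)$, we obtain
\begin{equation}
\Tr[HX]\leq E+6e,\qquad\tfrac12\|\cA(X)-B\|_2^2+\tfrac12\nu^2\leq4\tau+6\theta\leq8e^2 .
\end{equation}
Thus $\|\cA(X)-B\|_2\leq4e$ and $\Tr[X]\leq1+4e$. The matrix $\hat X=X/(1+4e)$ has trace at most one, and $\|X-\hat X\|_1\leq4e$. Its energy is therefore at most $E+10e$, and its constraint violation is at most $8e$. This proves~\eqref{eq:guarantee}.

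\section{Proof of Lemma~\ref{lem:nucleation}}
\label{app:nucleation}

Set $N=\tilde P+\theta I\geq2\theta I$. By~\eqref{eq:U},
\begin{equation}
N+UDU^\dagger=G+(\theta+\tilde\nu-\nu)I ,
\end{equation}
and this matrix has a negative eigenvalue. So does $N^{-1/2}(N+UDU^\dagger)N^{-1/2}$. Hence there are $\rho>0$ and a unit vector $v$ with
\begin{equation}
(N+UDU^\dagger)v=-\rho Nv .
\end{equation}
Taking the inner product with $v$ gives $v^\dagger Gv\leq-\theta+\xi$. Rearranging the same equation gives
\begin{equation}
v=N^{-1}Ux=Yx,\qquad x\coloneqq-\frac{DU^\dagger v}{1+\rho}.
\end{equation}
Since $\|x\|^2\leq\|U\|^2\leq5$ and $\|Yx\|=1$, the vector $x$ is admissible in~\eqref{eq:Y}. Thus $m_G\leq-\theta+\xi$.

\section{Error analysis for Algorithm~\ref{alg:main}}
\label{app:descent}

Here we prove Lemma~\ref{lem:descent}.

\subsection{Progress in one round}

Suppose that $X=ZZ^\dagger$ has trace at most $3$. Define
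\begin{equation}
g\coloneqq\|GZ\|_2,\qquad\lambda\coloneqq\max\{0,-\lambda_{\min}(G)\},\qquad y\coloneqq Yx .
\end{equation}
By~\eqref{eq:G}, $\|G\|\leq\tau+\theta+\nu+\Tr[X]+1\leq7$, so that $g\leq7\sqrt3<13$. The same estimate bounds the norm of the gradient by $9$ at every positive semi-definite matrix of trace at most $4$.

Let $\chi=1$ if $\lambda\geq2\theta$, and $\chi=0$ otherwise. Step 6, Lemma~\ref{lem:nucleation}, and $m_G\leq0$ give
\begin{equation}
\|y\|^2\leq7,\qquad y^\dagger Gy\leq-\theta\chi+2\xi .
\label{eq:yGy}
\end{equation}
The function $u\mapsto\frac12\max\{0,u-1\}^2$ has a $1$-Lipschitz derivative. Hence, for every Hermitian $\Lambda$,
\begin{equation}
\Phi(X+\Lambda)\leq\Phi(X)+\Tr[G\Lambda]+\tfrac12\|\cA(\Lambda)\|_2^2+\tfrac12(\Tr[\Lambda])^2\leq\Phi(X)+\Tr[G\Lambda]+\|\Lambda\|_1^2 .
\label{eq:smooth}
\end{equation}

Consider first the update $Z^\circ=[\,Z-\eta GZ\mid\sqrt h\,y\,]$, in which relaxation is exact. We have $Z^\circ Z^{\circ\dagger}=X+\Lambda_1+hyy^\dagger$, where
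\begin{equation}
\Lambda_1=-\eta(GZZ^\dagger+ZZ^\dagger G)+\eta^2GZZ^\dagger G .
\end{equation}
Since $\|Z\|_2\leq\sqrt3$ and $\eta g\leq0.13$,
\begin{equation}
\|\Lambda_1\|_1\leq2\sqrt3\,\eta g+\eta^2g^2\leq4\eta g,\qquad\Tr[G\Lambda_1]\leq-2\eta g^2+7\eta^2g^2 .
\end{equation}
It follows that $\|\Lambda_1+hyy^\dagger\|_1^2\leq32\eta^2g^2+98h^2$. Using~\eqref{eq:yGy}, \eqref{eq:smooth}, and $39\eta\leq1$, we obtain
\begin{equation}
\Phi(Z^\circ Z^{\circ\dagger})\leq\Phi(X)-\eta g^2-h\theta\chi+2h\xi+98h^2 .
\label{eq:ideal}
\end{equation}

Now let $Z'$ be the actual update. By step 4 and~\eqref{eq:expand},
\begin{equation}
\|\tilde\cK(V)-\cK_Z(V)\|_2\leq2\xi\|V\|_2,\qquad\Big\|\sum_k\sigma_ks_k(u_k-s_k^\dagger Z)\Big\|_2\leq2\xi .
\label{eq:errors}
\end{equation}
Together with~\eqref{eq:GZ}, this gives $\|Z'-Z^\circ\|_2\leq6\eta\xi$. Also $\|Z^\circ\|_2^2\leq(\sqrt3+0.13)^2+7h\leq3.5$, so both $Z^\circ$ and $Z'$ have Hilbert--Schmidt norm at most $2$. Hence $\|Z'Z'^\dagger-Z^\circ Z^{\circ\dagger}\|_1\leq24\eta\xi$. The gradient has norm at most $9$ on the segment between these two matrices, so their values of $\Phi$ differ by at most $3\xi$.

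Our parameters satisfy $98h^2\leq h\theta/4$ and $2h\xi+3\xi\leq5\xi=h\theta/4$. Thus~\eqref{eq:ideal} yields
\begin{equation}
\Phi(Z'Z'^\dagger)\leq\Phi(X)-\eta g^2-h\theta\chi+h\theta/2 .
\label{eq:round}
\end{equation}

\subsection{Convergence}

Let $\Delta_t=\Phi(Z_tZ_t^\dagger)-\Phi(X^*)$. We show by induction that
\begin{equation}
\Delta_t\leq\max\{\Delta_0-th\theta/2,\ 5\theta\}.
\label{eq:induction}
\end{equation}
This is clear for $t=0$. Whenever it holds, we have $\Phi(Z_tZ_t^\dagger)\leq\max\{\Phi(0),\Phi(X^*)+5\theta\}$. Since $\Phi(0)=\frac12\|B\|_2^2\leq\frac12$, Lemma~\ref{lem:reservoir} gives $\Tr[Z_tZ_t^\dagger]\leq3$. So~\eqref{eq:round} applies to the next round.

With $X=Z_tZ_t^\dagger$, convexity of $\Phi$ gives
\begin{equation}
\Delta_t\leq\Tr[GX]-\Tr[GX^*]\leq\|Z_t\|_2\,g+\lambda\Tr[X^*]\leq2g+\lambda .
\end{equation}
If $\Delta_t\geq4\theta$, then $\lambda\geq2\theta$ or $g\geq\theta$. In either case $\eta g^2+h\theta\chi\geq h\theta$, and~\eqref{eq:round} gives $\Delta_{t+1}\leq\Delta_t-h\theta/2$. If $\Delta_t<4\theta$, then~\eqref{eq:round} gives $\Delta_{t+1}\leq5\theta$. This proves~\eqref{eq:induction}.

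Finally, $\Delta_0\leq1/2+\tau\leq1$ and $Mh\theta/2\geq1$. Hence $\Delta_M\leq5\theta$.

\section{Proof of Lemma~\ref{lem:contraction}}
\label{app:contraction}

Lemma~\ref{lem:descent} allows us to apply Lemma~\ref{lem:positive} to $Z=Z_{t-1}$. Together with~\eqref{eq:errors} and $\xi\leq\theta/4$, it gives
\begin{equation}
\|V-\eta\tilde\cK(V)\|_2\leq(1-\eta\theta+2\eta\xi)\|V\|_2\leq\left(1-\frac\theta{200}\right)\|V\|_2 .
\end{equation}
For the last column of $\cT_t(V)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\Big\|\sum_\ell|\gamma_\ell|^{1/2}C_\ell Vx_\ell\Big\|\leq\|V\|_2\sum_\ell|\gamma_\ell|^{1/2}\|x_\ell\|\leq\sqrt7\,\|V\|_2 .
\end{equation}
Since $\|(\tilde P+\theta I)^{-1}\|\leq1/(2\theta)$, we conclude that
\begin{equation}
\|\cT_t(V)\|_2^2\leq\left(1-\frac\theta{200}+\frac{7h}{4\theta^2}\right)\|V\|_2^2=\left(1-\frac\theta{1600}\right)\|V\|_2^2 .
\end{equation}

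\section{Proof of Theorem~\ref{thm:main}}
\label{app:implementation}

Lemmas~\ref{lem:reservoir} and~\ref{lem:descent} give the stated accuracy, provided that steps 4 and 6 always meet their specifications. We now implement these steps.

\subsection{Background on block-encodings}

An $(\alpha,\zeta)$-encoding of $N$ is a block-encoding of $N'/\alpha$ for some $N'$ with $\|N'-N\|\leq\zeta$. We use the following facts from~\cite{GSLW}. The first two are stated for exact encodings of $N_i$ with normalizations $\alpha_i$.

\begin{enumerate}
\item The sum $\sum_ic_iN_i$ has an encoding with normalization $\sum_i|c_i|\alpha_i$. The products $N_1N_2$ and $N_1\otimes N_2$ have encodings with normalization $\alpha_1\alpha_2$, and $N_1^\dagger$ has one with normalization $\alpha_1$. Each construction uses every given encoding once.

\item If $\|N_1^{-1}\|\leq\kappa$ with $\kappa\geq1$, then $N_1^{-1}$ has an $(O(\kappa),\zeta)$-encoding that uses the encoding of $N_1$ a total of $\poly(\alpha_1,\kappa,\ln(1/\zeta))$ times.

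\item The additional gates in these constructions, and the classical time needed to find them, are polynomial in the same parameters and in the number of qubits.
\end{enumerate}

Errors in the given encodings grow by at most polynomial factors under these operations. For inverses, this follows from $\|N'^{-1}-N^{-1}\|\leq2\kappa^2\|N'-N\|$, which holds when $\|N^{-1}\|\leq\kappa$ and $\|N'-N\|\leq1/(2\kappa)$.

Call a matrix \emph{accessible} if, for every $\zeta>0$, we can construct an $(\alpha,\zeta)$-encoding of it with $\alpha\leq\poly(J,1/\varepsilon)$ using $\poly(J,1/\varepsilon,1/\zeta)$ queries. By the facts above, accessibility is preserved by a bounded number of nested operations of the following kinds:
\begin{itemize}
\item products, tensor products, and adjoints;
\item sums of polynomially many terms with polynomially bounded coefficients;
\item inverses of polynomially bounded norm.
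\end{itemize}
An explicitly known matrix with polynomial size and entries is accessible, being a sum of matrix units.

If $v$ and $w$ are accessible vectors, then $v^\dagger w$ is an accessible scalar. By the Hadamard test and Hoeffding's inequality, it can be estimated within $\zeta$, with failure probability $\delta'$, using $\poly(J,1/\varepsilon,1/\zeta)\ln(2/\delta')$ queries.

\subsection{Access to the iterates}

Suppose that the first $t\leq M$ rounds have met their specifications. All recorded numbers are then bounded by a constant. Identify a $d\times m$ matrix $V$ with the vector $\sum_iVe_i\otimes e_i$, where $(e_i)_i$ is the standard basis of $\mathbb C^m$. This identification is an isometry, and it turns $V\mapsto OVN$ into the matrix $O\otimes N^{\mathsf T}$.

The stacked vector in~\eqref{eq:history} lies in $\mathbb C^d\otimes\mathbb C^{t(t+1)/2}$. Let $\tilde P_i$ be the matrix $\tilde P$ of round $i$. It is a linear combination of $H$, $W$, and $I$. The matrix $(\tilde P_i+\theta I)^{-1}$ has norm at most $1/(2\theta)$, so it is accessible.

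By~\eqref{eq:T}, $\mathbf T$ is a sum of $O(tJ^2)$ terms $O\otimes N$, where $N$ is explicitly known and
\begin{equation}
O\in\left\{I,\ \tilde P_i,\ C_\ell,\ (\tilde P_i+\theta I)^{-1}C_\ell\right\}.
\end{equation}
By~\eqref{eq:F}, the right-hand side of~\eqref{eq:history} is a sum of $O(tJ^2)$ terms $v\otimes w$, where $w$ is explicitly known and $v$ is $s_k$ or $(\tilde P_i+\theta I)^{-1}s_k$. Both $\mathbf T$ and the right-hand side are therefore accessible.

By~\eqref{eq:condition}, $(I-\mathbf T)^{-1}$ is accessible too. Hence so is the solution of~\eqref{eq:history}, and so is every column of $Z_t$. The nesting depth of these operations does not depend on $t$. One polynomial thus bounds the cost for all $t\leq M$.

\subsection{Measurements}

Every entry needed in step 4 is an inner product of accessible vectors. The number $\nu$ is a $1$-Lipschitz function of a sum of $t$ such inner products. There are polynomially many entries, so inverse-polynomial accuracy for each gives accuracy $\xi$ in operator norm. Since $\nu\in[0,2]$, clipping its estimate to this interval does not increase the error.

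For step 6, the columns of $U$ and $Y$ are accessible, and
\begin{equation}
Y^\dagger GY=Y^\dagger\tilde PY+(\nu-\tilde\nu)Y^\dagger Y+(Y^\dagger U)D(U^\dagger Y).
\end{equation}
The matrices $Y^\dagger\tilde PY$, $Y^\dagger Y$, and $Y^\dagger U$ have polynomial size and norm. We estimate their entries, and we estimate $\nu$ again with higher accuracy, leaving $\tilde\nu$ unchanged. This gives Hermitian matrices $\hat N$ and $\hat O$ within $\xi/20$, in operator norm, of $Y^\dagger GY$ and $O\coloneqq I+Y^\dagger Y$. Since $O\geq I$,
\begin{equation}
\{x:x^\dagger Ox\leq6\}\subseteq\{x:x^\dagger\hat Ox\leq13/2\}\subseteq\{x:x^\dagger Ox\leq7\}.
\end{equation}
We minimize $x^\dagger\hat Nx$ over the middle set to accuracy $\xi/4$. This is a classical eigenvalue problem of polynomial size. On the largest set, the estimated and true objectives differ by at most $7\xi/20$. The resulting $x$ satisfies
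\begin{equation}
x^\dagger Y^\dagger GYx\leq m_G+2\cdot\frac{7\xi}{20}+\frac\xi4\leq m_G+\xi,
\end{equation}
as step 6 requires.

Altogether the algorithm makes $\poly(J,1/\varepsilon)$ estimates. We give each one failure probability $\delta/\poly(J,1/\varepsilon)$, conditional on the success of the earlier ones, and we abort if the running time exceeds its bound. A union bound shows that all estimates succeed with probability at least $1-\delta$.

Finally, for a block-encoded matrix $O$, the number $\Tr[O\hat X]$ is a known multiple of $\sum_iz_i^\dagger Oz_i$, where the $z_i$ are the columns of $Z_M$. It can be estimated in the same way. This completes the proof.

\section{Proof of Corollary~\ref{cor:value}}
\label{app:value}

For every $X\geq0$ with $\Tr[X]\leq1$ and every Hermitian $\mu$,
\begin{equation}
\Tr[HX]=\Tr[(H-\cA^\dagger(\mu))X]+\Tr[\mu\cA(X)]\geq f(\mu)+\Tr[\mu(\cA(X)-B)] .
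\label{eq:duality}
\end{equation}
Let $\zeta=\varepsilon/8$. Split $\mu=\mu'+\mu''$, where $\mu'$ contains the eigenvalues of absolute value greater than $\zeta$. Then $\|\mu''\|\leq\zeta$ and
\begin{equation}
\|\mu'\|_2^2\leq r^p\zeta^{2-p}\leq r'^2,\qquad r'\coloneqq(8r/\varepsilon)^{p/2}\geq1 .
\end{equation}
Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/(4r')$ and failure probability $\delta/2$. Since $\|\cA(\hat X)-B\|_1\leq2$,
\begin{equation}
\left|\Tr[\mu(\cA(\hat X)-B)]\right|\leq r'\cdot\frac{\varepsilon}{4r'}+2\zeta=\frac\varepsilon2 .
\end{equation}
By~\eqref{eq:duality}, $E-3\varepsilon/4\leq\Tr[H\hat X]\leq E+\varepsilon/4$. It remains to estimate $\Tr[H\hat X]$ within $\varepsilon/4$, with failure probability $\delta/2$.

\section{Proof of Theorem~\ref{thm:complexity}}
\label{app:complexity}

\subsection{BQP-completeness}

Membership in BQP follows from Corollary~\ref{cor:value} with accuracy $\varepsilon/3$. For $p<2$, we use $\|\mu\|_2\leq\|\mu\|_p$.

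For hardness, let $\mathcal U=U_T\cdots U_1$ be a circuit whose gates act on at most three qubits. Deciding whether $|\langle0|\mathcal U|0\rangle|^2$ is at least $2/3$ or at most $1/3$ is BQP-hard, by error reduction and uncomputation~\cite{BBBV}. Introduce a clock register, padded to a power of two, and set
\begin{equation}
V=\sum_{t=0}^{T-1}|t+1\rangle\langle t|\otimes U_{t+1},\qquad b=|0\rangle\otimes|0\rangle,\qquad H=|T\rangle\langle T|\otimes|0\rangle\langle0| .
\end{equation}
These have efficient block-encodings. Take
\begin{equation}
\cA(X)=\tfrac12(X-VXV^\dagger),\qquad B=\frac{bb^\dagger}{2(T+1)} .
\end{equation}
Since $V^{T+1}=0$, the equation $\cA(X)=B$ has the unique solution $X=\frac1{T+1}\sum_{t=0}^TV^tbb^\dagger V^{\dagger t}$. It is positive semi-definite and has trace one. Hence
\begin{equation}
E=\frac{|\langle0|\mathcal U|0\rangle|^2}{T+1}.
\end{equation}
The matrix $\mu=2\sum_{t=0}^TV^{\dagger t}HV^t$ satisfies $\cA^\dagger(\mu)=H$ and $f(\mu)=\Tr[\mu B]=E$. Moreover, $\|\mu\|_p\leq\|\mu\|_1=2(T+1)$. This proves (i).

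\subsection{Classical query lower bound}

In the Forrelation problem, one has oracles for two sign functions on $k$ bits. The circuit $\mathcal U$ consists of three layers of Hadamard gates, separated by the two diagonal sign matrices. Distinguishing $|\langle0|\mathcal U|0\rangle|\leq1/100$ from $\langle0|\mathcal U|0\rangle\geq3/5$ takes $\Omega(2^{k/2}/k)$ classical queries~\cite{AA}.

Apply the construction above with $T=3k+2$, counting each sign matrix as one gate. Then $d=O(k2^k)$ and $r,1/\varepsilon=O(k)$. Each row or column of $V$ has at most two nonzero entries and depends on at most one oracle value, which gives the classical bound. A block-encoding of $V$ uses two oracle calls, so Corollary~\ref{cor:value} gives the quantum bound. This proves (ii).

\subsection{PSPACE-hardness}

Given circuits for two channels $\mathcal N_0$ and $\mathcal N_1$, let
\begin{equation}
\Theta=\min_{\rho_0,\rho_1}\|\mathcal N_0(\rho_0)-\mathcal N_1(\rho_1)\|_1 ,
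\end{equation}
where the minimum is over states. Deciding whether $\Theta=0$ or $\Theta\geq1$ is the close images problem, stated in trace distance. It is hard for QIP~\cite{KW,RW}, and hence for PSPACE~\cite{Shamir}.

We may assume that both channels act on the same $k$ qubits and have the form $\mathcal N_i=\mathcal E_{i,T}\circ\cdots\circ\mathcal E_{i,1}$. Here each step is either a gate on at most three qubits or the reset of one qubit to $|0\rangle$. Indeed, resets can initialize the ancillas and erase the discarded qubits. Each step has at most two Kraus operators. Append $k$ further steps $\mathcal E_{i,T+1},\ldots,\mathcal E_{i,L}$ that reset all qubits, where $L=T+k$.

Consider minimizing $\Tr[S_++S_-]$ over positive semi-definite matrices $S_\pm$ and $X_{i,t}$, for $i\in\{0,1\}$ and $0\leq t\leq L$, subject to
\begin{align}
X_{i,t}-\mathcal E_{i,t}(X_{i,t-1})&=0\qquad(1\leq t\leq L),\label{eq:chain}\\
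X_{i,L}&=|0\rangle\langle0|,\label{eq:end}\\
S_+-S_--X_{0,T}+X_{1,T}&=0 .\label{eq:difference}
\end{align}
The first two constraints say that $X_{i,0}$ is an arbitrary state and that the other $X_{i,t}$ describe its evolution. So the optimal value is $\Theta$. It is attained by variables of total trace at most $R\coloneqq2L+4$.

We now construct optimal multipliers. By the minimax theorem, there is a Hermitian $O$ with $\|O\|\leq1$ such that
\begin{equation}
\Theta=\lambda_0+\lambda_1,\qquad\lambda_i\coloneqq\lambda_{\min}\!\left(\mathcal N_i^\dagger(O_i)\right),\qquad O_i\coloneqq(-1)^iO .
\end{equation}
Assign the multiplier $O$ to~\eqref{eq:difference} and $\lambda_iI$ to~\eqref{eq:end}. To~\eqref{eq:chain}, assign
\begin{equation}
\mu_{i,t}=\begin{cases}\mathcal E_{i,t+1}^\dagger\circ\cdots\circ\mathcal E_{i,T}^\dagger(O_i)-\lambda_iI,&t\leq T,\\-\lambda_iI,&t>T,\end{cases}
\end{equation}
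where the composition is empty for $t=T$. All multipliers have operator norm at most $2$.

Form the Lagrangian by subtracting from the objective the pairing of each multiplier with the left side minus the right side of its constraint. The coefficient of $S_\pm$ is $I\mp O\geq0$. The coefficient of $X_{i,0}$ is $\mathcal N_i^\dagger(O_i)-\lambda_iI\geq0$. All other coefficients vanish, because the adjoint channels are unital. The constant term is $\lambda_0+\lambda_1=\Theta$.

To reach the form~\eqref{eq:sdp}, place the variables, divided by $R$, in the diagonal blocks of one matrix $X$. Place the equations in the diagonal blocks of one equation. The off-diagonal blocks of $X$ play no role. The left side is a sum of $K=O(L)$ terms $\pm AXA^\dagger$, where each $A$ is a matrix unit tensored with a Kraus operator or the identity. Divide the equation by $K$.

Then (A1)--(A4) hold with $H\geq0$, and $E=\Theta/R$. The block-diagonal matrix of multipliers, multiplied by $K$, is a matrix $\mu$ with $f(\mu)=E$ and $\|\mu\|\leq2K$. Deciding whether $E=0$ or $E\geq1/R$ solves the close images problem. This proves (iii).

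\section{Proof of Corollary~\ref{cor:lmi}}
\label{app:lmi}

Write~\eqref{eq:lyapunov} as $X-L_jXL_j^\dagger-S_j=bb^\dagger$ with slack variables $S_j\geq0$. If $\Tr[X]\leq R$, then $\Tr[S_j]\leq R$. Also $R\geq1$, because $X\geq bb^\dagger$.

Place $X,S_1,\ldots,S_K$, divided by $R'\coloneqq(K+1)R$, in the diagonal blocks of one variable. Place the $K$ equations in diagonal blocks and divide by $3K$. With $H$ equal to $oo^\dagger$ in the first block and zero elsewhere, this is an instance of~\eqref{eq:sdp}. It satisfies (A1)--(A4) with $J=3K$, and $E\leq v_R/R'$.

Apply Theorem~\ref{thm:main} with accuracy $\kappa\varepsilon/(6KR')$. Taking diagonal blocks and undoing the scaling gives $X,S_j\geq0$ with
\begin{equation}
o^\dagger Xo\leq v_R+\frac\varepsilon2,\qquad\|X-L_jXL_j^\dagger-S_j-bb^\dagger\|\leq\frac{\kappa\varepsilon}2 .
\end{equation}
Since $I-L_jL_j^\dagger\geq\kappa I$, the matrix $X'=X+(\varepsilon/2)I$ satisfies~\eqref{eq:lyapunov} exactly, and $o^\dagger X'o\leq v_R+\varepsilon$.

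\end{document}
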